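# Learning Perturbed Concepts in the Presence of Arbitrarily Dependent Irrelevant Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

When nothing is assumed about the distribution of instances, the known algorithms for learning a concept with $p$ relevant features out of $n$ take time $n^{\Omega(p)}$. This paper shows that most of this cost disappears if the concept is slightly perturbed at random, while the distribution remains completely arbitrary. Take any Boolean concept with $p\le\log n$ relevant features, and give each row of its truth table a noise rate drawn from $[0,\sigma]$, where $\sigma\le1/4$. The concept can then be learned to accuracy $\epsilon$, under every distribution, in time
$$n^{O(1)}\left(\frac{2^{\sqrt{\log n\log\log n}}}{\sigma\epsilon}\right)^{O(p)}.$$
For fixed $\sigma$ and $\epsilon$ this is polynomial up to $p=\sqrt{\log n/\log\log n}$, where the unperturbed problem is intractable under a standard cryptographic assumption.

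The paper presents two polynomial-time preprocessors. Both require only a small random linear term in the target. SPREAD uses $\mathrm{poly}(p,\log n)$ examples to select $\mathrm{poly}(p,\log n)$ features from which the relevant ones can be recovered on most instances. SIEVE constructs new features that represent the relevant ones exactly, and it reduces the effective number of features from $n$ to $\sigma^{-2}n^{o(1)}$. The learning result follows by applying a kernel method to the output of SIEVE.

## 1 Introduction

Irrelevant features cost little in examples but a great deal in time. Almuallim and Dietterich [3] showed that, for fixed accuracy and confidence, $\Theta(2^p+p\ln n)$ examples are necessary and sufficient to learn a concept with $p$ relevant features out of $n$. Their FOCUS algorithms attain this bound by a search that may visit about $n^p$ subsets. They asked whether an efficient approximation to the search could be given formal guarantees, and how noise and continuous features should be treated.

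In the worst case, the outlook is now known to be poor. Assuming that the learning-with-errors problem requires exponential time, Vardi [19] rules out polynomial-time learning when $p=\omega(\log\log n\log\log\log n)$. For $p=\log n$, he rules out time $n^{o(\log n/(\log\log n)^2)}$. Some assumption is therefore needed. The usual one is that the features are independent or only locally dependent. This assumption is least plausible where irrelevant features are most common. A user who records every available measurement obtains copies, proxies and combinations of the relevant features, with dependencies that nobody can describe.

This paper places the assumption on the concept instead. In the manner of smoothed analysis [16], an adversary chooses both the distribution and the concept, and the probability of a positive label is then changed by a small random function of the relevant features. The distribution of instances is not changed at all.

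We first consider feature selection. The SPREAD algorithm finds a nearly sufficient set of features whose size is polynomial in $p$ and $\log n$. Its sample size is polynomial in the same quantities, and its running time is polynomial in $n$, for every $p$.

A sufficient set does not by itself make learning easy, because the target may be a complicated function of the selected features. We therefore give a second algorithm, SIEVE. It finds a linear map $\Phi$ such that each relevant feature equals $\langle v,\Phi(x)\rangle$ for some $\|v\|\le1$. The identity map has this property with $\mathrm E\|\Phi(x)\|^2\le n$. For perturbations of size $\sigma$, fixed confidence and $p\le\log n$, SIEVE achieves
$$\mathrm E\|\Phi(x)\|^2\le\sigma^{-2}\,2^{O(\sqrt{\log n\log\log n})}.$$
This quantity takes the place of $n$ in the cost $n^{O(p)}$ of learning. For fixed $\sigma$ and accuracy, we obtain polynomial time up to $p=\sqrt{\log n/\log\log n}$ and time $n^{O(\sqrt{\log n\log\log n})}$ at $p=\log n$. Both bounds are below the worst-case lower bounds just quoted.

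It may seem that a random perturbation simply exposes the relevant features, by giving each of them some correlation with the label. This is true for independent features. Under an arbitrary distribution, however, thousands of irrelevant features may be more strongly correlated with the label than any relevant one. If we select some of them and correct for their effect, the remaining correlations depend on our choices, and our choices depend on the perturbation. We can then no longer argue that the remaining correlations are random. Each of our algorithms is built around a way of breaking this circle.

Most earlier positive results restrict the distribution. Under the uniform distribution, the algorithms of [15, 18] reduce the exponent $p$ by a constant factor. Arpe and Reischuk [4] characterize the concepts on which greedy selection succeeds, and Abbe et al. [1] learn functions with generic coefficients. Polynomial time for $p=O(\log n)$ is known for randomly perturbed product distributions [6, 11] and for a class of Markov random fields with perturbed external fields [7]. For arbitrary distributions, Koch et al. [12] show that even weak learning by decision trees is hard. We know of no earlier published algorithm with exponent $o(p)$ for perturbed concepts under arbitrary distributions.

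Several of our tools are borrowed. SPREAD uses the penalty of Ghai et al. [9], and entropy-penalized regression was studied by Koltchinskii [13]. Our analysis differentiates a regression fit, as in [17], and bounds the average slope of a bounded monotone function, as in [2]. SIEVE uses the decorrelated scores of Zuber and Strimmer [20] and the connection between trace norms and factorizations [14]. The idea of adding noise to control adaptive choices comes from adaptive data analysis [8].

## 2 Preliminaries

An *instance* is a vector $x\in[-1,1]^n$, where $n\ge2$, drawn from an unknown distribution $D$. An *example* is a pair $(x,y)$ with $y\in\{-1,1\}$. Features are *Boolean* if they take only the values $\pm1$. The label may be random, and the *target* is the function $f(x)=\mathrm E[y\mid x]$.

The *error* of a hypothesis $h$ is $\mathrm{err}(h)=\Pr[h(x)\ne y]$. For a set $S$ of features, $x_S$ is the restriction of $x$ to $S$, and $\mathrm{opt}(S)$ is the least error of any function of $x_S$.

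We write
$$G=\mathrm E[xx^T],\qquad b=\mathrm E[yx].$$
The $i$-th unit vector is $e_i$. For a symmetric matrix $H$, the principal submatrix on a set $W$ is $H_W$, and $H\succeq G$ means that $H-G$ is positive semidefinite. Unmarked vector norms are Euclidean, and $\log$ is to base 2.

The parameters $\sigma,\epsilon,\delta$ lie in $(0,1]$. They are given to the algorithms, as is $p$. Running times count operations on real numbers, with Gaussian sampling and spectral decomposition available at polynomial cost.

## 3 Perturbed Concepts

We use two forms of perturbation. The first has only $p$ random parameters.

**Definition:** Fix a distribution $D$, a set $S$ of at most $p$ features, and a function $f_0$ with $|f_0|\le1-\sigma|S|$. Draw $\xi_i$, for $i\in S$, independently and uniformly from $[-\sigma,\sigma]$. The target
$$f(x)=f_0(x)+\sum_{i\in S}\xi_ix_i$$
is said to be *linearly $\sigma$-perturbed on $S$*. □

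In the main case $f_0$ depends only on $x_S$, but the proofs do not require this. The learner is not told $D$, $S$, $f_0$ or $\xi$. Success probabilities are taken over the perturbation, the examples and the learner's own random choices.

The proofs use the perturbation in just one way. Fix $i\in S$ and all $\xi_j$ with $j\ne i$, and write $s=\xi_i$. Then $G$ does not depend on $s$, and
$$b=b^0+s\,Ge_i \tag{1}$$
for a fixed vector $b^0$.

**Definition:** Fix a distribution $D$ on Boolean instances and a set $S$ of at most $p$ features. For each $z\in\{-1,1\}^S$, fix an interval $I_z\subseteq[-1,1]$ of length $2\sigma$. Draw $T(z)$ independently and uniformly from $I_z$. The target $f(x)=T(x_S)$ is called a *$\sigma$-perturbed table*. □

**Example:** Let $c$ be any Boolean concept on $S$, and let $\sigma\le1/4$. Give each row of its truth table an independent noise rate, uniform in $[0,\sigma]$. The result is a $\sigma$-perturbed table with $\mathrm{opt}(S)=\mathrm{err}(c)$. Since $|f|\ge1/2$, any hypothesis with error at most $\mathrm{opt}(S)+\epsilon$ disagrees with $c$ with probability at most $2\epsilon$. □

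A perturbed table contains a linear perturbation in the following sense.

**Lemma 1** *Let $\chi_1,\dots,\chi_t$ be functions from $\{-1,1\}^S$ to $\{-1,1\}$, and let $0<\sigma'\le\sigma\delta/(2^pt)$. A $\sigma$-perturbed table is within total variation distance $\delta$ of a random target $f_0+\sum_j\xi_j\chi_j$, where $|f_0|\le1-\sigma't$ and the $\xi_j$ are uniform in $[-\sigma',\sigma']$, independent of each other and of $f_0$.*

**Proof:** Shorten each $I_z$ by $\sigma't$ at both ends, and draw the entries of $f_0$ independently and uniformly from the shortened intervals. For each fixed $\xi$, the table $f_0+\sum_j\xi_j\chi_j$ is uniform on a box inside $\prod_zI_z$. The relative volume of this box is at least $(1-\sigma't/\sigma)^{2^p}\ge1-\delta$. □

## 4 Selecting a Sufficient Subset of Features

A greedy method keeps one of several features that explain the same effect. SPREAD instead distributes weight over all of them and then samples. Let
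$$\tau=\frac{\sigma\epsilon\delta}{p},\qquad\kappa=\frac{\tau}{20\ln(3n/\tau)},\qquad\zeta=\frac{\kappa^4}{64}.$$
Then $\kappa\le\min\{1/4,\delta/3\}$ and $\kappa\ln(3n/\kappa)\le\tau/3$. Define
$$\psi(t)=\int_0^t\operatorname{arsinh}(nv)\,dv,\qquad J(w)=\tfrac12\mathrm E(y-\langle w,x\rangle)^2+\kappa\sum_j\psi(w_j).$$

**Algorithm SPREAD**

1. Draw $O(\zeta^{-2}\ln(n/\delta))$ examples. Let $\hat J$ be $J$ with the expectation replaced by the sample mean.
2. Run gradient descent on $\hat J$ from $0$, with step $1/(2n)$, until every coordinate of the gradient is at most $\zeta$ in absolute value. Call the result $\hat w$.
3. Put each feature $j$ in $Q$ independently with probability $\alpha_j=\min\{1,\frac2\kappa(\hat w_j^2+n^{-2})^{1/2}\}$. Return $Q$.

The Hessian of $\hat J$ has norm at most $2n$, and $0\le\hat J$, $\hat J(0)=1/2$. Hence $\hat J$ decreases by at least $\zeta^2/(4n)$ per iteration, and Step 2 ends within $2n/\zeta^2$ iterations.

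**Theorem 1** *Suppose the target is linearly $\sigma$-perturbed on $S$. With probability at least $1-\delta$, SPREAD returns a set $Q$ with*
$$|Q|\le\frac4{\kappa^2}=O\!\left(\Big(\frac{p}{\sigma\epsilon\delta}\ln\frac{np}{\sigma\epsilon\delta}\Big)^2\right)$$
*for which there are linear functions $a_i$ of $x_Q$ satisfying $\sum_{i\in S}\mathrm E(x_i-a_i)^2\le\epsilon$. For Boolean features, it follows that $\mathrm{opt}(Q)\le\mathrm{opt}(S)+\epsilon$.*

Before proving the theorem, we collect some facts about the minimizer $w$ of $J$. Put
$$\theta_j=\operatorname{arsinh}(nw_j),\qquad\pi_j=(w_j^2+n^{-2})^{1/2}=\frac{\cosh\theta_j}{n}=\frac1{\psi''(w_j)},$$
and define $\hat\theta,\hat\pi$ from $\hat w$ in the same way. The gradient of $J$ vanishes at $w$, so
$$b-Gw=\kappa\theta. \tag{2}$$
We have $\psi(t)\ge|t|-2/n$, and both $J(w)$ and $\hat J(\hat w)$ are at most $1/2$. Therefore
$$\|w\|_1,\ \|\hat w\|_1\le2+\frac1{2\kappa}\le\frac1\kappa,\qquad|\theta_j|\le\ln\frac{3n}\kappa. \tag{3}$$

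The next lemma says that the derivative of the fit with respect to $\xi_i$ approximates $x_i$.

**Lemma 2** *Fix $i\in S$, and let $\dot w$ be the derivative of $w$ with respect to $s=\xi_i$. The quantity*
$$\Delta_i=\mathrm E(x_i-\langle\dot w,x\rangle)^2+\kappa\sum_j\frac{\dot w_j^2}{\pi_j}$$
*has average at most $\epsilon\delta/(3p)$ over $s\in[-\sigma,\sigma]$.*

**Proof:** The Hessian of $J$ is positive definite, so $w$ is a smooth function of $s$. Differentiating (2) and using (1) gives
$$G(e_i-\dot w)=\kappa\dot\theta,\qquad\dot\theta_j=\dot w_j/\pi_j.$$
Taking the inner product with $e_i-\dot w$ yields $\Delta_i=\kappa\dot\theta_i$. By (3), its average over the interval is at most $\kappa\ln(3n/\kappa)/\sigma\le\epsilon\delta/(3p)$. □

**Lemma 3** *If the sample estimates of all entries of $G$ and $b$ are accurate to within $\zeta$, then $\hat\pi_j\ge\pi_j/2$ for every $j$.*

**Proof:** By the stopping rule and (3), $b-G\hat w=\kappa\hat\theta+\omega$, where $\|\omega\|_\infty\le\zeta(2+1/\kappa)\le2\zeta/\kappa$. Subtracting (2),
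$$G(w-\hat w)=\kappa(\hat\theta-\theta)+\omega.$$
Take the inner product with $w-\hat w$. The first term on the right contributes at most zero, because $\operatorname{arsinh}$ is increasing. Thus $\mathrm E\langle w-\hat w,x\rangle^2\le4\zeta/\kappa^2$.

By the Cauchy–Schwarz inequality, each coordinate of $G(w-\hat w)$ is at most $2\sqrt\zeta/\kappa$ in absolute value. Hence $|\hat\theta_j-\theta_j|\le4\sqrt\zeta/\kappa^2=1/2$, and $\cosh\hat\theta_j\ge e^{-1/2}\cosh\theta_j$. □

**Proof of Theorem 1:** By Hoeffding's inequality, the condition of Lemma 3 holds with probability at least $1-\delta/3$. When it holds, $\alpha_j\ge\min\{1,\pi_j/\kappa\}$. For $i\in S$, take $\dot w$ from Lemma 2 and set
$$a_i=\sum_{j\in Q}\frac{\dot w_j}{\alpha_j}\,x_j.$$
For fixed $x$ and random $Q$, this has mean $\langle\dot w,x\rangle$. Its variance is at most $\sum_{\alpha_j<1}\dot w_j^2/\alpha_j\le\kappa\sum_j\dot w_j^2/\pi_j$. So $\mathrm E(x_i-a_i)^2$ has mean at most $\Delta_i$ over $Q$. By Lemma 2 and Markov's inequality, the probability that the estimates are accurate but $\sum_i\mathrm E(x_i-a_i)^2>\epsilon$ is at most $\delta/3$.

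Given $\hat w$, both the mean and the variance of $|Q|$ are at most $(2/\kappa)(1/\kappa+1)\le2.5/\kappa^2$. Chebyshev's inequality gives $\Pr[|Q|>4/\kappa^2]\le1.2\kappa^2\le\delta/3$.

Finally, if $x_i$ is Boolean and differs from the sign of $a_i$, then $(x_i-a_i)^2\ge1$. Thus $x_Q$ determines $x_S$ except with probability $\epsilon$. □

Note that $Q$ is nearly sufficient for the whole distribution, and not merely for the training sample. By Lemma 1, the theorem also applies to perturbed tables, with bounds polynomial in $2^p$ and $\log n$.

## 5 Compressing the Features

To learn a function of $x_S$, we would like to multiply the approximations $a_i$ together. Their rare errors may be large, however, and multiplication magnifies them. This section constructs exact representations instead. Let
$$\Lambda=\lceil\log n\rceil+1,\qquad\beta=\frac{\delta}{4p\Lambda},\qquad\Gamma=\sqrt{2\ln(2n/\beta)},\qquad q=\frac{15\Gamma}\beta,$$
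$$M=8\sigma^{-2}q^4\exp\!\big(5\sqrt{\ln(2n)\ln q}\,\big).$$
Writing $\ell=\log(2p\log(2n)/\delta)$, we have
$$M=\sigma^{-2}\,(p/\delta)^{O(1)}\,2^{O(\sqrt{\ell\log n})}. \tag{4}$$

**Theorem 2** *Suppose the target is linearly $\sigma$-perturbed on $S$. In time polynomial in $n,p,1/\sigma$ and $1/\delta$, one can compute a linear map $\Phi$ such that, with probability at least $1-\delta$:*

1. *$\mathrm E\|\Phi(x)\|^2\le M$.*
2. *For each $i\in S$ there is a vector $v_i$ with $\|v_i\|\le1$ such that $x_i=\langle v_i,\Phi(x)\rangle$ for all $x$.*

### 5.1 The SIEVE Algorithm

Consider a list $W$ of $u$ features. Suppose for the moment that $G_W$ is invertible, and put $R=G_W^{1/2}$. The *scores* $z=R^{-1}b_W$ are the correlations of the label with an orthonormal system. Hence $\|z\|\le1$, and few scores are much larger than $1/\sqrt u$. By (1), the score of a relevant feature $i$ changes with $\xi_i$ at rate $R_{ii}$.

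There are two cases. If $R_{ii}$ is much larger than $1/\sqrt u$, then $i$ probably has one of the few large scores, and the list can be shortened. If all diagonal entries of $R$ are small, then the list already has a representation of the kind required by Theorem 2.

The shortened list depends on $\xi_i$. To preserve some randomness for the next step, we add Gaussian noise to the scores, with covariance proportional to $R$. This covariance conceals a small change in $\xi_i$ while disturbing each individual score very little.

The remaining parameters are
$$d=\left\lceil\sqrt{\frac{\ln(2n)}{\ln q}}\right\rceil,\quad r=(2n)^{1/d},\quad\nu_k=\frac{\sigma}{q^{k}},\quad L=\frac{2\sqrt r}{\nu_d},\quad\eta=\frac1n\Big(\frac{\beta\nu_d}2\Big)^4.$$
Note that $d\le\Lambda\le q$, $L\ge2$ and $\Gamma\ge1$.

From two independent samples we compute the empirical estimates $\hat G$ and $\hat b$, and we set $H=\hat G+2\eta I$. With $O(n^2\eta^{-2}\ln(n/\delta))$ examples, Hoeffding's inequality shows that with probability at least $1-\delta/4$ every entry is accurate to within $\eta/n$. In that case
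$$G+\eta I\preceq H\preceq G+3\eta I,\qquad\|\hat b-b\|\le\eta. \tag{5}$$
We call SIEVE$(\{1,\dots,n\},1)$ and let $\Phi(x)$ be the concatenation of all the blocks that are output.

**Algorithm SIEVE**$(U,k)$

1. Let $u=|U|$ and $W=U$.
2. Repeat $\Lambda$ times, stopping if $W$ is empty:
   - 2.1. Let $R=H_W^{1/2}$. Call $j\in W$ *heavy* if $R_{jj}>L/\sqrt u$.
   - 2.2. For each $\rho\in\{2,1,\frac12,\dots\}$ such that the group $P=\{j\text{ heavy}:\rho/2<R_{jj}\le\rho\}$ is nonempty:
     - 2.2.1. Draw a fresh standard Gaussian vector $\gamma$, and let $Y=R^{-1}\hat b_W+\nu_k\sqrt\rho\,R^{1/2}\gamma$.
     - 2.2.2. Let $U'$ consist of the $\min\{|P|,\lfloor u/r\rfloor\}$ members $j$ of $P$ with the largest $|Y_j|$, breaking ties by index.
     - 2.2.3. If $U'$ is nonempty, call SIEVE$(U',k+1)$.
   - 2.3. If this is the $\Lambda$-th repetition, output the block $\sqrt L\,u^{-1/4}R^{-1/2}x_W$ and declare the non-heavy members of $W$ *covered*.
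   - 2.4. Remove the heavy features from $W$.

Since $R_{jj}^2\le H_{jj}\le4$, every heavy feature belongs to a group. Within a call, the sets $W$ and the groups $P$ are determined by $H$ and $U$. The labels affect only the lists $U'$.

A list at depth $k$ has at most $n/r^{k-1}$ members. At depth $d$ this is $r/2$, so $L/\sqrt u>2$ and no feature is heavy. The recursion therefore ends by depth $d$. The lists at any one depth are disjoint, so there are at most $nd$ calls. Finally, $q^d\le q\exp\sqrt{\ln(2n)\ln q}\le q\sqrt{2nq}$, so the sample size and running time are polynomial.

### 5.2 The Size of the Representation

**Lemma 4** *If $H\succeq G$, then $\mathrm E\|\Phi(x)\|^2\le M$. Every covered feature $j$ satisfies $x_j=\langle v_j,\Phi(x)\rangle$ for some $\|v_j\|\le1$.*

**Proof:** Consider consecutive repetitions of one call, with sets $W\supseteq W'$ and matrices $R,R'$. Let $A$ consist of the rows of $R^{1/2}$ indexed by $W'$. Then $H_{W'}=(AR^{1/2})(AR^{1/2})^T$, so $\operatorname{tr}R'$ is the sum of the singular values of $AR^{1/2}$. This sum is at most the product of the Frobenius norms of the two factors. Since the members of $W'$ were not heavy,
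$$\operatorname{tr}R'\le\Big(\sum_{j\in W'}R_{jj}\Big)^{1/2}(\operatorname{tr}R)^{1/2}\le\big(L\sqrt u\,\operatorname{tr}R\big)^{1/2}.$$
Thus the ratio $\operatorname{tr}R/(L\sqrt u)$ is replaced by at most its square root at each repetition. Initially it is at most $2u/(L\sqrt u)\le n$. In the last repetition it is therefore at most $n^{2^{1-\Lambda}}\le n^{1/n}\le2$.

The expected squared norm of the block output by the call is
$$\frac L{\sqrt u}\operatorname{tr}\big(R^{-1/2}G_WR^{-1/2}\big)\le\frac L{\sqrt u}\operatorname{tr}R\le2L^2.$$
A heavy feature has $R_{jj}>2/\sqrt n$, so each repetition has at most $\Lambda$ groups. Each call thus makes at most $\Lambda^2$ recursive calls, and there are at most $\Lambda^{2d}$ calls in all. Hence
$$\mathrm E\|\Phi(x)\|^2\le2L^2\Lambda^{2d}\le8\sigma^{-2}rq^{4d}\le M.$$
The last step uses $\ln r\le\sqrt{\ln(2n)\ln q}$ and $d\ln q\le\sqrt{\ln(2n)\ln q}+\ln q$.

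For a covered feature $j$, let $v_j$ equal $L^{-1/2}u^{1/4}R^{1/2}e_j$ on the block that covers it, and zero elsewhere. Then $\langle v_j,\Phi(x)\rangle=x_j$ and $\|v_j\|^2=\sqrt u\,R_{jj}/L\le1$. □

### 5.3 The Survival of the Relevant Features

Fix $H$ and a feature $i$. The *path* of $i$ begins with the list $U_1=\{1,\dots,n\}$. In the call on a list $U_k$ that contains $i$, either $i$ is covered, or it is *tested* in exactly one group. In the second case, let $Y^{(k)}$ be the vector drawn for that group and $U_{k+1}$ the resulting list. The path ends when $i$ is covered or $i\notin U_{k+1}$.

Whether a $k$-th test occurs is determined by $Y^{(1)},\dots,Y^{(k-1)}$. So are the values of $u,W,R,\rho$ and $P$ used in that test. Calls off the path have no influence on it.

We first analyze an idealized input.

**Lemma 5** *Let $\tilde b(s)=b^0+sHe_i$. Suppose that $\|H_W^{-1/2}\tilde b(s)_W\|\le2$ for all nonempty $W$ and all $|s|\le\sigma$. If $s$ is uniform in $[-\sigma,\sigma]$ and SIEVE is run with $\tilde b(s)$ in place of $\hat b$, then $i$ is covered with probability at least $1-2\beta d$.*

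**Proof:** At the $k$-th test we have $i\in W$, so the exact scores are
$$z=R^{-1}\tilde b(s)_W=R^{-1}b^0_W+s\,Re_i.$$
Given $s$ and the earlier tests, $Y^{(k)}$ is Gaussian with mean $z$ and covariance $\nu_k^2\rho R$. We prove three claims.

*Claim 1: The probability that the $k$-th test occurs and $|z_i|\le5\Gamma\nu_kR_{ii}$ is at most $\beta$.*

The algorithm is defined for every real $s$. Suppose temporarily that $s$ is Gaussian with mean 0 and variance $\sigma^2=\nu_0^2$. The log-likelihood of the $t$-th test, given the preceding ones, is a quadratic function of $s$. In terms of that test's $R$ and $\rho$, minus its second derivative is
$$(Re_i)^T(\nu_t^2\rho R)^{-1}(Re_i)=\frac{R_{ii}}{\nu_t^2\rho}\le\frac1{\nu_t^2}.$$
Conditional on $Y^{(1)},\dots,Y^{(k-1)}$, the variable $s$ is therefore Gaussian with inverse variance at most $\sum_{t=0}^{k-1}\nu_t^{-2}\le2\nu_{k-1}^{-2}$. Its density is at most $1/(\nu_{k-1}\sqrt\pi)$.

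Under this conditioning, $z_i$ is a fixed affine function of $s$ with slope $R_{ii}$. The event in the claim confines $s$ to an interval of length $10\Gamma\nu_k$, so it has probability at most $10\Gamma/(q\sqrt\pi)$.

The uniform density on $[-\sigma,\sigma]$ is at most $\sqrt{\pi e/2}$ times the Gaussian density. For uniform $s$, the probability is therefore at most $10\sqrt{e/2}\,\Gamma/q<\beta$.

*Claim 2: The probability that the $k$-th test occurs and $|Y^{(k)}_j-z_j|>\Gamma\nu_k\rho$ for some $j\in P$ is at most $\beta$.*

For $j\in P$, the noise has variance $\nu_k^2\rho R_{jj}\le\nu_k^2\rho^2$. A union bound gives $2ne^{-\Gamma^2/2}=\beta$.

*Claim 3: If the $k$-th test occurs and neither of these events does, then $i\in U_{k+1}$.*

Since $R_{ii}>L/\sqrt u$ and $R_{ii}>\rho/2$,
$$|z_i|>\nu_dR_{ii}+4\Gamma\nu_kR_{ii}>2\sqrt{r/u}+2\Gamma\nu_k\rho.$$
Let $P^+=\{j\in P:|z_j|>2\sqrt{r/u}\}$. This set contains $i$. It has at most $\lfloor u/r\rfloor$ members, because $\|z\|\le2$. For $j\in P\setminus P^+$ we have
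$$|Y_j^{(k)}|\le2\sqrt{r/u}+\Gamma\nu_k\rho<|Y_i^{(k)}|.$$
Thus Step 2.2.2 keeps $i$.

There are fewer than $d$ tests on the path, and a feature that survives all of its tests is covered. The lemma follows. □

It remains to account for estimation errors.

**Lemma 6** *Suppose $H\succeq\eta I$. Changing the input vector $\hat b$ by at most $4\eta$ in norm changes the probability that $i$ is covered by at most $\beta d$.*

**Proof:** Couple the two paths one test at a time. If they agree so far, the next two vectors $Y$ are Gaussian with the same covariance $\Sigma=\nu_k^2\rho R$. Their means differ by $R^{-1}\omega$, where $\|\omega\|\le4\eta$. We have $R\succeq\sqrt\eta\,I$ and $\rho\ge n^{-1/2}$. By Pinsker's inequality, their total variation distance is at most
$$\tfrac12\|\Sigma^{-1/2}R^{-1}\omega\|\le\frac{2\eta\cdot\eta^{-3/4}\,n^{1/4}}{\nu_d}=\beta.$$
Summing over the tests proves the lemma. □

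**Proof of Theorem 2:** The matrix $H$ is computed without labels, so it is independent of $\xi$. Fix an $H$ satisfying the first part of (5). Fix $i\in S$ and all $\xi_j$ with $j\ne i$, and take $b^0$ from (1). Then
$$\|\tilde b(s)-b\|=|s|\,\|(H-G)e_i\|\le3\eta.$$
For every $W$ and every vector $a$,
$$\langle a,b_W\rangle^2=\big(\mathrm E[y\langle a,x_W\rangle]\big)^2\le a^TG_Wa\le a^TH_Wa.$$
Hence $\|H_W^{-1/2}b_W\|\le1$, and $\|H_W^{-1/2}\tilde b(s)_W\|\le1+3\sqrt\eta\le2$. Lemma 5 therefore applies.

Whenever the second part of (5) holds, $\|\hat b-\tilde b(s)\|\le4\eta$. By Lemmas 5 and 6, the probability that (5) holds but $i$ is not covered is at most $3\beta d\le3\delta/(4p)$. With probability at least $1-\delta$, then, (5) holds and every member of $S$ is covered. Lemma 4 completes the proof. □

## 6 Learning Perturbed Concepts

### 6.1 Linear Perturbations

Exact representations can be multiplied. The *weight* of a polynomial is the sum of the absolute values of its coefficients. The following theorem applies to continuous as well as Boolean features.

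**Theorem 3** *Suppose the target is linearly $\sigma$-perturbed on $S$. Given an integer $k\ge1$ and a bound $B\ge1$, one can find in time $(nB)^{O(1)}(M/\epsilon)^{O(k)}$ a hypothesis $h$ such that, with probability at least $1-2\delta$,*
$$\mathrm{err}(h)\le\tfrac12\mathrm E|y-g(x_S)|+\epsilon$$
*for every polynomial $g$ of degree at most $k$ and weight at most $B$. In particular, for Boolean features one can achieve $\mathrm{err}(h)\le\mathrm{opt}(S)+\epsilon$ in time*
$$n^{O(1)}\left(\frac{p\,2^{\sqrt{\ell\log n}}}{\sigma\epsilon\delta}\right)^{O(p)}.$$

**Proof:** Compute $\Phi$, and suppose the conclusions of Theorem 2 hold. Define
$$\Psi(x)=\begin{cases}(1,\Phi(x))^{\otimes k}&\text{if }\|\Phi(x)\|^2\le2M/\epsilon,\\0&\text{otherwise.}\end{cases}$$
The second case has probability at most $\epsilon/2$. Always $\|\Psi(x)\|\le X$, where $X=(1+2M/\epsilon)^{k/2}$.

In the first case, any monomial of degree at most $k$ in $x_S$ is the inner product of $\Psi(x)$ with a tensor product of vectors $(0,v_i)$ and $(1,0)$. This product has norm at most 1. For each $g$ there is thus a vector $v$ with $\|v\|\le B$ and
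$$\mathrm E|y-\langle v,\Psi(x)\rangle|\le\mathrm E|y-g(x_S)|+\epsilon/2.$$

We use the standard bound for linear prediction [5]. With probability at least $1-\delta/2$, the mean of $|y-\langle v,\Psi(x)\rangle|$ over $m$ fresh examples is within $O(BX\sqrt{\ln(4/\delta)/m})$ of its expectation, simultaneously for all $\|v\|\le B$. Take $m=O((BX/\epsilon)^2\ln(4/\delta))$, and minimize the sample mean over this ball to within $\epsilon/4$. This convex problem involves only the inner products $\langle\Psi(x),\Psi(x')\rangle$, each of which is $0$ or $(1+\langle\Phi(x),\Phi(x')\rangle)^k$. It can be solved in the stated time, and it yields a function $F$ with
$$\mathrm E|y-F(x)|\le\mathrm E|y-g(x_S)|+\epsilon.$$

We round as in [10]. For $t$ uniform in $[-1,1]$, the sign of $F(x)-t$ differs from $y$ with probability at most $|y-F(x)|/2$. Some threshold therefore has error at most $\frac12\mathrm E|y-g(x_S)|+\epsilon/2$. With probability at least $1-\delta/2$, the best threshold on $O(\epsilon^{-2}\ln(4/\delta))$ further examples is within $\epsilon/2$ of the best threshold overall.

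For the last statement, a function from $\{-1,1\}^S$ to $\{-1,1\}$ is a polynomial $g$ of degree at most $p$. Its weight is at most $2^{p/2}$ by Parseval's identity, and $\frac12\mathrm E|y-g|=\mathrm{err}(g)$. Now apply (4). □

### 6.2 Perturbed Tables

A direct application of Lemma 1 would cost a factor $2^{O(p^2)}$. We reduce this cost by treating short monomials as features.

**Theorem 4** *For every distribution on Boolean instances and a $\sigma$-perturbed table on at most $p$ features, one can find, with probability at least $1-\delta$, a hypothesis with error at most $\mathrm{opt}(S)+\epsilon$ in time*
$$n^{O(1)}\left(\frac{2^{\sqrt{\ell\log n}}}{\sigma\epsilon\delta}\right)^{O(p)},\qquad\ell=\log\frac{2p\log(2n)}\delta.$$

**Proof:** Let $t=\lceil\sqrt{\log n}\rceil$, $a=\lceil p/t\rceil$ and $k=\lceil p/a\rceil$. Then $k\le\min\{p,t\}$ and $ka\le2p$. Replace each instance by the list of all its nonconstant multilinear monomials of degree at most $a$. The number $N$ of new features satisfies
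$$\log N\le a\log n\le p\sqrt{\log n}+\log n.$$

For the analysis, divide $S$ into at most $k$ blocks of size at most $a$. Let $S'$ consist of the monomials that lie within one block, so that $|S'|\le p'=p2^a$. Every Boolean function of $x_S$ is a polynomial in the features of $S'$, with degree at most $k$ and weight at most $2^{p/2}$.

Put $\sigma'=\sigma\delta/(2^{p+1}p')$. By Lemma 1, the target is within total variation distance $\delta/2$ of a mixture of targets that are linearly $\sigma'$-perturbed on $S'$. Apply Theorem 3 with parameters $N,p',\sigma',\delta/4$, degree $k$ and weight $2^{p/2}$. The total failure probability is at most $\delta$.

The new value of $\ell$ is $O(a+\ell)$. By (4), the new value $M'$ of $M$ satisfies
$$\log M'=O\!\Big(p+\log\frac1{\sigma\delta}+a\sqrt{\ell\log n}\Big).$$
Since $kp\le tp$, $k\le p$ and $ka\le2p$,
$$k\log\frac{M'}\epsilon=O\!\Big(p\sqrt{\ell\log n}+p\log\frac1{\sigma\epsilon\delta}\Big).$$
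Together with the bound on $N$, this gives the stated time. □

For fixed $\delta$ and $p\le\log n$, we have $\ell=O(\log\log n)$. The time is then polynomial whenever $p\le\sqrt{\log n/\log\log n}$, even if $\sigma$ and $\epsilon$ are as small as $2^{-\sqrt{\log n}}$. The example of Section 3 gives the statement in the abstract.

### 6.3 The Role of the Perturbation

The variation among the noise rates is essential. Noise at one common rate cannot make learning easier, since a learner could add such noise by itself. A similar simulation shows that the exponent of $1/\sigma$ in Theorem 3 cannot be made $o(p)$ without an $n^{o(p)}$ algorithm for the worst case.

**Theorem 5** *Suppose that, for Boolean features and linearly $\sigma$-perturbed targets, error $\mathrm{opt}(S)+\epsilon$ can be achieved in time $T(n,p,\sigma)$. Then every noise-free concept with $p$ relevant features can be learned to error $4\epsilon$, under every distribution and with the same confidence, in time $n^{O(1)}\,T(n,p,1/(4n))$.*

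**Proof:** Let $c$ be the concept and $S$ its set of relevant features. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[-1/(4n),1/(4n)]$. Replace the label of each example by a random sign with mean
$$f(x)=\tfrac12c(x)+\sum_{j=1}^n\xi_jx_j.$$
Conditional on the $\xi_j$ outside $S$, this target is linearly $1/(4n)$-perturbed on $S$. It has the sign of $c$, and $|f|\ge1/4$. Hence $\mathrm{opt}(S)=\mathrm{err}(c)$, and $\mathrm{err}(h)-\mathrm{err}(c)\ge\frac14\Pr[h\ne c]$ for every $h$. □

## 7 Summary and Conclusion

We have shown that a small random perturbation of the concept can replace all assumptions on how the irrelevant features depend on the relevant ones. Section 4 gave a polynomial-time feature selector whose sample size and output size are polylogarithmic in $n$. Section 5 gave a polynomial-time transformation that reduces the effective number of features to $\sigma^{-2}n^{o(1)}$. Section 6 used it to learn every perturbed concept, under every distribution, far faster than exhaustive search.

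These results do not cover noise-free labels, and they give polynomial time only up to $p=\sqrt{\log n/\log\log n}$. Three questions remain open:

- Can the bound $M$ of Theorem 2 be reduced to a polynomial in $p$, $\log n$, $1/\sigma$ and $1/\delta$? For linear perturbations, this would extend polynomial-time learning to $p=\log n/\log\log n$.
- Can perturbed tables be learned in time polynomial in $n$ and $2^p$ under every distribution?
- SIEVE uses polynomially many examples, whereas SPREAD uses polylogarithmically many. Can one learning algorithm combine the running time of the first with the sample size of the second?
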